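# Characterizing exact coverage of smoothed Bayesian bootstrap intervals for population quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Credible intervals for a quantile from the smoothed Bayesian bootstrap of Banks (1988) are known to have exact frequentist coverage when the population is uniform. We ask which other continuous populations give exact coverage under iid sampling. For one quantile and one sample size $n\ge3$, the one-sided intervals are exact at all levels only if the population is uniform. No smoothness is assumed, and the statement fails for $n=2$. Exactness of one interpolated endpoint at all quantiles also forces uniformity. Two weaker forms of exactness hold much more widely. For $n\ge3$, the endpoints whose interpolation weight equals the quantile index are all exact precisely for two-piece distributions. At one fixed level and for large $n$, any bounded, positive, continuous density on an interval, with finite mean, can be perturbed by a vanishing relative amount so that the one-sided intervals are exact over a given compact range of quantiles.

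*Keywords and phrases:* characterization, credible intervals, fractional order statistics, probability matching

*MSC subject classifications:* Primary 62G30, secondary 62E10, 62G15

## 1 Introduction

This paper asks when the continuity-corrected Bayesian bootstrap (CCBB) of Banks (1988) gives exact confidence intervals for the population $\tau$-quantile. CCBB credible limits are fractional order statistics, which lie a fraction $\epsilon$ of the way across the gap between two adjacent order statistics. Kaplan and Hofmann (2019) show that posterior and coverage probabilities differ by $O(n^{-3/2}[\log n]^3)$ for smooth populations. They also find two cases of exact agreement: $\epsilon=0$, and a uniform population. Are there others?

For continuous populations, the answer depends on what is held fixed.

- **One quantile, with $\epsilon=\tau$.** For $n\ge3$, these limits are all exact if and only if the population is a two-piece distribution. This is an infinite-dimensional class (Theorem 1).
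- **One quantile, with the level varying.** For $n\ge3$, only uniform populations are exact (Theorem 2). For large $n$, a range of levels of width $O(n^{-1/2})$ already forces uniformity. A single gap never does.
- **One non-integer order statistic, with the quantile varying.** Again only uniform populations are exact (Theorem 3).
- **One level, with the quantile varying over a compact range.** For large $n$, the one-sided limits are exact for certain populations arbitrarily close to the normal, the exponential, or any similarly regular distribution (Theorem 4).

These results describe the limits of probability matching and do not propose a new interval. They do bear on Kaplan and Hofmann's closing suggestion of calibrating the interpolation to a non-uniform reference distribution. For a class of references that includes the Laplace, the calibrated intervals are exact at all levels only in the reference location–scale family (Corollary 2.2, for $n\ge4$).

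The proof of Theorem 2 has two steps. A Neyman–Pearson argument at $\epsilon=\tau$ shows that the two sides of the distribution are scaled reflections of each other. The coverage probabilities near $\epsilon=\tau$ then determine the integral of a square that vanishes only for the uniform distribution. The smoothness needed for the second step is deduced from exactness itself.

Work on interpolated quantile intervals has mostly sought small asymptotic error. Beran and Hall (1993) obtain $O(n^{-1})$. Goldman and Kaplan (2017) obtain the same order for the intervals of Hutson (1999) and reduce it by calibration. Ho and Lee (2005) reach $O(n^{-3/2})$ analytically and $O(n^{-25/14})$ with a smoothed bootstrap.

The finite-sample exactness results we know give sufficient conditions. The interpolation formula of Hettmansperger and Sheather (1986), extended beyond the median by Nyblom (1992), is exact for the Laplace distribution. Midpoints of order statistics give distribution-free limits for the center of a symmetric distribution (Walsh, 1949; Noether, 1973), and Guilbaud (1979) bounds the coverage of such intervals without symmetry. The sufficiency half of Theorem 1 is this classical symmetry argument, applied after rescaling each side.

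Mathematically, the closest work is on characterizing the exponential distribution by differences of order statistics. Rossberg (1972) does this under a condition on the zeros of a Laplace transform. He also shows that two iid non-exponential variables can have the same difference distribution as two exponentials. Our counterexample for $n=2$ reflects the same non-uniqueness of factorization. Theorem 2 needs no condition on transforms.

Section 2 reduces the question to one about differences of maxima. Sections 3 and 4 state the results, Section 5 gives examples, and Section 6 lists open cases. Proofs are in Appendix A.

**Notation** The population CDF is $F$, with quantile function $Q(u)=\inf\{y:F(y)\ge u\}$. Order statistics are $Y_{n:k}$, or $U_{n:k}$ for a standard uniform sample. We write $a_+=\max(a,0)$, and $H^1$ denotes the absolutely continuous functions in $L^2(\mathbb R)$ whose derivative is in $L^2(\mathbb R)$. CP stands for coverage probability and CPE for coverage probability error.

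## 2 Setup

**Assumption A1.** $Y_1,\dots,Y_n$ are iid copies of $Y$, whose CDF $F$ is continuous, and $n\ge2$.

For $k\in\{1,\dots,n-1\}$ and $\epsilon\in[0,1]$, let
$$Y_{n:k+\epsilon}=(1-\epsilon)Y_{n:k}+\epsilon Y_{n:k+1}.$$
We call $k$ the *gap* and $\epsilon$ the *weight*. Only endpoints within the sample range are considered.

The CCBB is a smoothed version of the Bayesian bootstrap of Rubin (1981). It assigns $\mathrm{Dir}(1,\dots,1)$ probabilities to the $n+1$ intervals cut out by the sample and spreads each probability evenly over its interval. A posterior draw of the CDF, evaluated at $Y_{n:x}$, therefore has the law of $U_{n:x}$. The posterior probability that the $\tau$-quantile exceeds $Y_{n:x}$ is thus
$$\Pi(\tau,x)=\mathrm P(U_{n:x}<\tau),\qquad 1\le x\le n, \tag{1}$$
as in equations (23) and (24) of Kaplan and Hofmann (2019). Define
$$\mathrm{CP}(\tau,x)=\mathrm P(Y_{n:x}<Q(\tau)),\qquad \mathrm{CPE}(\tau,x)=\mathrm{CP}(\tau,x)-\Pi(\tau,x).$$
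Under A1, $Y_{n:x}$ has no atoms, so open and closed intervals have the same coverage. The limit $Y_{n:x}$ is *exact* if $\mathrm{CPE}(\tau,x)=0$.

Fix $\tau\in(0,1)$ and write $q=Q(\tau)$. Let $\rho_\tau(y)=y(\tau-\mathbb 1\{y<0\})$ be the check function. Let $G$ and $H$ be the conditional CDFs of $-\log\rho_\tau(Y-q)$ given $Y<q$ and given $Y>q$, respectively. Both are continuous. We call $F$ *two-piece at $\tau$* if $G=H$, that is, if the check loss is independent of the sign of $Y-q$. Examples are the densities
$$\tau(1-\tau)\,p\big(\rho_\tau(y-q)\big),$$
where $p$ is any density on $(0,\infty)$ that is positive near zero. These include the asymmetric Laplace and two-piece normal distributions. For $\tau=1/2$, two-piece means symmetric about $q$. The population is uniform if and only if $G=H$ is a translate of the standard exponential CDF.

Let $N$ be the number of observations below $q$, and let $b_k=\mathrm P(N=k)=\binom nk\tau^k(1-\tau)^{n-k}$. The event $Y_{n:k+\epsilon}<q$ holds if $N>k$ and fails if $N<k$. Given $N=k$, the variables
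$$X=-\log\rho_\tau(Y_{n:k}-q),\qquad X'=-\log\rho_\tau(Y_{n:k+1}-q)$$
are independent, with CDFs $G^k$ and $H^{n-k}$. For $0<\epsilon<1$, the event then becomes $X-X'<t$, where
$$t=\log\frac{\tau(1-\epsilon)}{(1-\tau)\epsilon}.$$
Hence
$$\mathrm{CP}(\tau,k+\epsilon)=\mathrm P(N>k)+b_kP_k(t),\qquad P_k(t)=\int G(y+t)^k\,d\big[H(y)^{n-k}\big]. \tag{2}$$
The weight $\epsilon=\tau$ corresponds to $t=0$. A common translation of $G$ and $H$ leaves $P_k$ unchanged.

## 3 Results for a single quantile

Throughout this section, $n$ and $\tau$ are fixed. We begin with the weight $\epsilon=\tau$.

**Theorem 1.** *Under Assumption A1, the sequence*
$$\frac{\mathrm{CPE}(\tau,k+\tau)}{k(n-k)b_k},\qquad k=1,\dots,n-1,$$
*is identically zero if $F$ is two-piece at $\tau$. Otherwise, it is strictly increasing.*

So each gap contains an interior point at which the CCBB is exact for every two-piece distribution. For any other continuous population, at most one of these $n-1$ limits is exact.

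Letting the weight vary leaves only the uniform distribution.

**Theorem 2.** *Under Assumption A1, each of the following implies that $F$ is uniform on an interval.*

(i) *$n\ge3$, and $\mathrm{CPE}(\tau,x)=0$ for all $x\in[1,n]$.*

(ii) *There are gaps $k\ne l$ with $k+l\ne n$ such that $\mathrm{CPE}(\tau,k+\epsilon)=\mathrm{CPE}(\tau,l+\epsilon)=0$ for all $\epsilon$ in some neighborhood of $\tau$.*

Part (i) involves levels that are extremely close to zero or one when $n$ is large. Part (ii) shows that these are unnecessary. Exactness at ordinary levels determines the whole distribution, including its tails. The next corollary makes this explicit and also treats two-sided intervals for the median.

**Corollary 2.1.** *Under Assumption A1, each of the following implies that $F$ is uniform on an interval.*

(i) *For some closed interval $I\subset(0,1)$ of length at least $4\max_{0\le k\le n}b_k$, we have $\mathrm{CPE}(\tau,x)=0$ whenever $\Pi(\tau,x)\in I$.*

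(ii) *$\tau=1/2$, $n\ge3$, and every equal-tailed interval $[Y_{n:x},Y_{n:n+1-x}]$, $1\le x\le(n+1)/2$, has coverage probability equal to its posterior probability.*

For fixed $\tau$, the length required in (i) is $O(n^{-1/2})$.

The proof of Theorem 2(ii) also works for other reference distributions. For $\beta\le1$, let $F_\beta$ be the distribution that is two-piece at $\tau$, with $q=0$ and generalized Pareto check loss:
$$\mathrm P(\rho_\tau(Y)>w)=(1-\beta w)_+^{1/\beta},\qquad w>0.$$
At $\beta=0$, read the right side as $e^{-w}$. Then $F_1$ is uniform and $F_0$ is asymmetric Laplace.

**Corollary 2.2.** *Let Assumption A1 hold, let $\beta\le1$, and let $k\neq l$ be gaps with $k+l\ne n$. Suppose $F$ and $F_\beta$ have the same $\mathrm{CP}(\tau,k+\epsilon)$ and the same $\mathrm{CP}(\tau,l+\epsilon)$ for all $\epsilon$ near $\tau$. Then $F$ is a location–scale transform of $F_\beta$.*

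In particular, for $n\ge4$, the one-sided Hettmansperger–Sheather limits for the median are exact at all levels only for Laplace populations.

Theorem 2(ii) uses two gaps, and it uses weights near $\tau$. Neither requirement can simply be dropped.

**Proposition 1.** *Fix $\tau\in(0,1)$.*

(i) *For every $n\ge2$ and every gap $k$, some non-uniform continuous $F$ has $\mathrm{CPE}(\tau,k+\epsilon)=0$ for all $\epsilon\in[0,1]$. In particular, Theorem 2(i) fails for $n=2$.*

(ii) *Let $0<\epsilon_0<\tau$ and $u_0=(\tau-\epsilon_0)/(1-\epsilon_0)$. If $F$ is continuous and $F(y)=y$ on $[u_0,1]$, then $\mathrm{CPE}(\tau,k+\epsilon)=0$ for all $n$, all gaps $k$, and all $\epsilon\le\epsilon_0$.*

In (ii), the lower tail is arbitrary. Reflection gives the corresponding statement for $\epsilon\ge\epsilon_0>\tau$.

## 4 Results for a range of quantiles

We now let $\tau$ vary, first holding the endpoint fixed.

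**Theorem 3.** *Let Assumption A1 hold, and let $x\in(1,n)$ be a non-integer. If $\mathrm{CPE}(\tau,x)=0$ for all $\tau\in(0,1)$, then $F$ is uniform on an interval.*

In applications, it is the level that stays fixed. Let $\theta(x)$ be the $(1-\alpha)$-quantile of $U_{n:x}$, which is continuous and strictly increasing in $x$. By (1), the $1-\alpha$ lower credible limit for the $\tau$-quantile is $Y_{n:\theta^{-1}(\tau)}$. Exactness for all $\tau$ in an interval again imposes a continuum of equations on $F$. This time they have many solutions.

**Assumption A2.** The distribution $F_*$ has a finite mean and a bounded density $f_*$ that is positive and continuous on an open interval, possibly unbounded, and zero elsewhere.

**Theorem 4.** *Let $F_*$ satisfy Assumption A2. Fix $\alpha\in(0,1)$ and a compact interval $\mathcal T\subset(0,1)$. For all sufficiently large $n$, there is a distribution $F^{(n)}$ with density $f^{(n)}$ such that, for iid samples of size $n$ from $F^{(n)}$,*
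$$\mathrm{CP}\big(\tau,\theta^{-1}(\tau)\big)=1-\alpha\qquad\text{for every }\tau\in\mathcal T.$$
*These distributions have the same support as $F_*$, and*
$$n\sup_y|F^{(n)}(y)-F_*(y)|\to0,\qquad \sup_{y:f_*(y)>0}\left|\frac{f^{(n)}(y)}{f_*(y)}-1\right|\to0 .$$

The contrast with Theorem 3 comes from the integer order statistics. Theorem 3 rests on a maximum principle: where a line strictly supports the graph of $Q$, an interpolated limit cannot be exact. At a fixed level, the endpoint passes through an integer order statistic each time $\tau$ advances by about $1/n$. At those values of $\tau$, every continuous population is exact, so the maximum principle does not apply. The proof holds $Q$ fixed at these points and solves for it in between.

## 5 Examples

Table 1 illustrates the results for the median with $n=5$ and $k=1$. By (2), the coverage probability is $31/32-(5/32)m$, where $m$ is the conditional probability of non-coverage given $N=1$. With $\lambda=(1-\epsilon)/\epsilon$, direct integration gives
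$$m=\frac{1-(1-\lambda)_+^5}{5\lambda},\qquad m=\frac1{1+4\lambda},\qquad m=\frac{1-2^{1-4\lambda}}{4\lambda-1}$$
for the uniform, Laplace, and exponential distributions, respectively. The "stretched uniform" has density $1/2$ on $[-1/3,1/3]$ and $1$ on $[1/3,1]$. For it,
$$m=2\int_0^{1/6}(1-2\lambda a)_+^4\,da+\int_{1/6}^{5/6}(1-2\lambda a)_+^4\,da.$$

Table 1: Coverage probability of $[Y_{5:1+\epsilon},\infty)$ for the median

| Population | $\epsilon=1/4$ | $\epsilon=1/2$ | $\epsilon=3/4$ |
|---|---|---|---|
| Uniform (equals posterior probability) | 0.9583 | 0.9375 | 0.8873 |
| Laplace | 0.9567 | 0.9375 | 0.9018 |
| Stretched uniform | 0.9583 | 0.9396 | 0.9018 |
| Exponential | 0.9546 | 0.9232 | 0.8720 |

The Laplace distribution is exact at $\epsilon=1/2$, as Theorem 1 requires. The stretched uniform is exact at $\epsilon=1/4$, by Proposition 1(ii). The exponential is exact at none of the three weights.

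## 6 Conclusion

For a given quantile and any $n\ge3$, the CCBB's one-sided intervals are exact at all levels for uniform populations and for no other continuous population. At the single weight $\epsilon=\tau$, or at a single level, exactness holds much more widely.

Three cases remain open. Theorem 2(ii) excludes mirror-image gaps, $k+l=n$, and we do not know whether this is necessary. Corollary 2.1(ii) treats two-sided intervals only for the median. Finally, the population in Theorem 4 changes with $n$. It would be interesting to know whether one non-uniform population can make, say, the 95% limit for a given quantile exact at every large sample size.

## A Proofs

### A.1 Proof of Theorem 1

*Proof.* In the open unit square, let $\Omega=\{(u,v):G^{-1}(u)<H^{-1}(v)\}$ and $\Omega_0=\{(u,v):u<v\}$. The quantile transform gives
$$P_k(0)=k(n-k)\iint_\Omega u^{k-1}v^{n-k-1}\,du\,dv .$$
If $G=H$, then $\Omega=\Omega_0$, because $G^{-1}$ is strictly increasing. This applies in particular to uniform populations. By (1) and (2), the $k$th term of the sequence is therefore
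$$a_k=\iint(\mathbb 1_\Omega-\mathbb 1_{\Omega_0})\,u^{k-1}v^{n-k-1}\,du\,dv,$$
which vanishes when $G=H$. For $1\le k\le n-2$,
$$a_{k+1}-a_k=\iint(\mathbb 1_\Omega-\mathbb 1_{\Omega_0})(u-v)\,u^{k-1}v^{n-k-2}\,du\,dv,$$
and the integrand is nonnegative.

If $G(y)>H(y)$ for some $y$, the triangle $H(y)<v<u<G(y)$ lies in $\Omega\setminus\Omega_0$. If $G(y)<H(y)$, the triangle $G(y)<u<v<H(y)$ lies in $\Omega_0\setminus\Omega$. Either way, the integral is positive. $\square$

### A.2 Proof of Theorem 2

We use three lemmas, in all of which $G=H$. When $G$ has a density $g$, set
$$\phi=G^{n/2-1}g,\qquad s=G^{n/4-1}g$$
on $\{G>0\}$, and $\phi=s=0$ elsewhere. For $t>0$, a subscript denotes translation, as in $\phi_t(y)=\phi(y+t)$. Put $\ell=\log(G_t/G)\ge0$ and
$$\mathcal C_d(t)=\int_{G>0}\phi\,\phi_t\cosh(d\ell)\,dy,\qquad \mathcal S_d(t)=\int_{G>0}\phi\,\phi_t\sinh(d\ell)\,dy .$$

**Lemma 1.** *Let $n\ge3$, and suppose $P_k(\delta)-P_k(-\delta)=O(\delta)$ as $\delta\downarrow0$. Then $G$ has a density and $\phi\in L^2$. With $d=k-n/2$, for almost every $t>0$,*
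$$P_k'(\pm t)=k(n-k)\,[\mathcal C_d(t)\pm\mathcal S_d(t)]. \tag{3}$$

*Proof.* Let $\mu$ be the distribution with CDF $G^{n/2}$. Since $G$ is continuous, $d(G^a)=aG^{a-1}dG$ for $a\ge1$. The inequality
$$2(uv)^{n/2-1}\le u^{k-1}v^{n-k-1}+u^{n-k-1}v^{k-1}$$
then gives
$$(\mu\otimes\mu)\{|y-y'|<\delta\}\le C\,[P_k(\delta)-P_k(-\delta)]=O(\delta).$$
The squared $L^2$ norm of $y\mapsto\mu((y,y+\delta))/\delta$ is at most $\delta^{-1}$ times the left side, so it stays bounded. These functions converge to $\mu$ as measures. By weak compactness, $\mu$ has an $L^2$ density.

Hence $G$ is locally absolutely continuous on $\{G>0\}$. Being a continuous CDF, it has a density, and the density of $\mu$ is $n\phi/2$. Finally, the convolution formula gives, almost everywhere,
$$P_k'(t)=k(n-k)\int(G^{k-1}g)(y+t)\,(G^{n-k-1}g)(y)\,dy,$$
which is (3). $\square$

Define
$$I_1=\int\phi'^2,\qquad I_2=\int\phi^2,\qquad I_3=\int\phi s^2,\qquad I_4=\int s^4 .$$

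**Lemma 2.** *Let $n\ge4$, $\phi\in H^1$, and $s\in L^4$. For $|d|\le n/2-1$, as $t\downarrow0$,*
$$\mathcal C_d(t)=I_2+\tfrac12(d^2I_4-I_1)t^2+o(t^2),\qquad \mathcal S_d(t)=dI_3t+o(t). \tag{4}$$
*Moreover, for any real $\beta$, with $r=g/G$ and $\gamma=n/2-\beta$,*
$$\int_{G>0}G^n(r'+r+\beta r^2)^2\,dy=I_1+I_2-2\gamma I_3+\Big(\gamma^2-\frac{n\gamma}3\Big)I_4 . \tag{5}$$

*Proof.* Since $\phi\in H^1$,
$$\mathcal C_0(t)=I_2-\tfrac12\|\phi_t-\phi\|_2^2=I_2-\tfrac12I_1t^2+o(t^2).$$
For (4), it remains to evaluate $\mathcal C_d-\mathcal C_0$ and $\mathcal S_d$.

Let $W=G^{n/4}$, so that $W'=ns/4$, $\phi=Ws$, and $r=s/W$. Hölder's inequality and the integrability of $s^4$ give $\sup_y(W_t-W)=o(t^{3/4})$. Split the domain into $A_t=\{W\ge t^{3/4}\}$ and its complement.

On $A_t$, we have $W_t/W\to1$ uniformly. Let $\bar s(y)=t^{-1}\int_y^{y+t}s$. Then, uniformly on $A_t$, $\ell=o(1)$ and $\ell=(1+o(1))\,t\bar s/W$. Consequently,
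$$\phi\phi_t[\cosh(d\ell)-1]=(1+o(1))\tfrac12d^2t^2\,s\,s_t\,\bar s^2,\qquad \phi\phi_t\sinh(d\ell)=(1+o(1))\,d\,t\,\phi_t\,s\,\bar s .$$
Now $s_t$ and $\bar s$ tend to $s$ in $L^4$, $\phi_t\to\phi$ in $L^2$, and $A_t$ increases to $\{G>0\}$. By Hölder's inequality, the integrals over $A_t$ are $\frac12d^2I_4t^2+o(t^2)$ and $dI_3t+o(t)$.

For $y\notin A_t$ and small $t$, we have $W(y+t)\le2t^{3/4}$. Fix $K>0$. Since $\phi=(2/n)(W^2)'$, the average of $\phi$ over $[y+t-Kt,\,y+t]$ is at most $2t^{1/2}/K$. Since $\phi'\in L^2$, the oscillation of $\phi$ over that interval is $o(t^{1/2})$, uniformly in $y$. As $K$ is arbitrary, $\phi_t=o(t^{1/2})$ uniformly off $A_t$. Also $G$ and $G_t$ are $O(t^{3/n})$ there. Thus
$$\int_{\{G>0\}\setminus A_t}\phi\phi_te^{|d|\ell}\,dy=\int_{\{G>0\}\setminus A_t}\phi_t\,G_t^{|d|}\,G^{n/2-|d|-1}\,dG=o(t^{1/2})\,O(t^{3/2})=o(t^2).$$
This proves (4).

On $\{G>0\}$, we have $\phi=G^{n/2}r$ and $s^2=G^{n/2}r^2$, so
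$$G^{n/2}(r'+r+\beta r^2)=\phi'+\phi-\gamma s^2 .$$
Expand the square and use $\int\phi\phi'=0$. Identity (5) follows once we show that $\int s^2\phi'=nI_4/6$.

Let $B=\phi s^2=\phi^3G^{-n/2}$. Its derivative $B'=3s^2\phi'-(n/2)s^4$ is integrable, so $B$ has limits at both ends of $\{G>0\}$. The limit at $+\infty$ is zero because $B$ is integrable. The limit at the lower end is zero because $\int B\,d\log G=I_4<\infty$ while $\log G\to-\infty$. Hence $\int B'=0$, as required. $\square$

The distribution $F_\beta$ corresponds to $G=H=G_\beta$, where $G_\beta(y)=(1-\beta e^{-y})_+^{1/\beta}$ and $G_0(y)=\exp(-e^{-y})$.

**Lemma 3.** *Let $\beta\le1$, and let $k\ne l$ be gaps with $k+l\ne n$. If $P_k$ and $P_l$ agree near zero with the corresponding functions for $G_\beta$, then $G$ is a translate of $G_\beta$.*

*Proof.* Such gaps exist only if $n\ge4$. Put $d=k-n/2$ and $D=l-n/2$. Then $|d|\ne|D|$, so assume $|d|<|D|$.

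First consider $G_\beta$. It has $r=e^{-y}G_\beta^{-\beta}$, which solves $r'+r+\beta r^2=0$. Its density is bounded. Its functions $s=e^{-y}G_\beta^{n/4-\beta}$ and $\phi=e^{-y}G_\beta^{n/2-\beta}$ are bounded and decay at least exponentially at each infinite end of the support. Also, $\phi$ vanishes at any finite end, and $\phi'=\gamma s^2-\phi$. Thus Lemmas 1 and 2 apply to $G_\beta$, and both sides of (5) vanish for it.

Now consider $G$. Lemma 1 applies because $P_k$ is Lipschitz near zero. By (3), the functions $\mathcal C_d$, $\mathcal C_D$, and $\mathcal S_D$ agree with those of $G_\beta$ for almost every small $t$. All limits below are taken along such $t$.

By (4) for $G_\beta$, both $\mathcal C_d(t)$ and $\mathcal C_D(t)$ equal $c+O(t^2)$ for the same constant $c$. The power series of $\cosh$ gives $\cosh(d\ell)-1\le(d/D)^2[\cosh(D\ell)-1]$. Therefore
$$0\le(1-d^2/D^2)\,[\mathcal C_D(t)-\mathcal C_0(t)]\le\mathcal C_D(t)-\mathcal C_d(t)=O(t^2). \tag{6}$$
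So $\mathcal C_0(t)=c+O(t^2)$. Since $\phi\in L^2$, letting $t\to0$ gives $c=I_2$, and hence $\|\phi_t-\phi\|_2^2=O(t^2)$. The difference quotients of $\phi$ are thus bounded in $L^2$, which implies $\phi\in H^1$.

It follows that $r$ has a continuous version on $\{G>0\}$, and $\ell/t\to r$ there. Fatou's lemma and (6) give $I_4=\int\phi^2r^2<\infty$.

Lemma 2 now applies to $G$. Since $d^2\ne D^2$ and $D\ne0$, the expansions (4) of $\mathcal C_d$, $\mathcal C_D$, and $\mathcal S_D$ determine $I_1,\dots,I_4$. These four numbers are therefore the same for $G$ and $G_\beta$. By (5),
$$r'+r+\beta r^2=0\quad\text{on }\{G>0\}.$$
Since $r$ is not identically zero, uniqueness for this equation shows that it never vanishes, and $1/r=Ce^y-\beta$. Integrability of $r$ at $+\infty$ forces $C>0$. Finally, $\log G(y)=-\int_y^\infty r$ and the continuity of $G$ give $G(y)=G_\beta(y+\log C)$. $\square$

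*Proof of Theorem 2.* Under either hypothesis, two terms of the sequence in Theorem 1 vanish, so $G=H$. Part (ii) follows from (2) and Lemma 3 with $\beta=1$. For $n\ge4$, part (i) follows by taking gaps 1 and 2.

It remains to prove (i) for $n=3$. For $k=1,2$, the difference $X-X'$ in Section 2 has the same law as when $G$ is standard exponential. Since $\mathrm E(X-X')_+=\int G^{3-k}(1-G^k)\,dy$, we obtain
$$\int G^2(1-G)\,dy=\frac13,\qquad \int G(1-G^2)\,dy=\frac56 .$$
Subtracting twice the first from the second gives $\int G(1-G)^2\,dy=1/6$.

For the exponential, $P_1'$ is continuous with $P_1'(0)=1/3$. Lemma 1 therefore shows that $G$ has a density and that, along almost every $t$,
$$\int Gg^2\,dy=\lim_{t\downarrow0}\mathcal C_0(t)\le\lim_{t\downarrow0}\mathcal C_{-1/2}(t)=\frac16 .$$
Also $\int G(1-G)g\,dy=1/6$. Hence
$$\int G\,[g-(1-G)]^2\,dy\le\frac16-\frac26+\frac16=0 .$$
So $g=1-G$ almost everywhere on $\{G>0\}$, and $G$ is a translated standard exponential CDF. $\square$

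### A.3 Proofs of Corollaries 2.1 and 2.2

*Proof.* For Corollary 2.1(i), the numbers $\mathrm P(N\ge k)$, $0\le k\le n+1$, partition $[0,1]$ with mesh $\max_kb_k$. The interval $I$ contains four consecutive ones, none equal to zero or one. Since $\Pi(\tau,k)=\mathrm P(N\ge k)$, the CPE vanishes on three consecutive gaps. At least one of the two adjacent pairs among them has sum different from $n$, so Theorem 2(ii) applies.

For (ii), the error of the two-sided interval is $\mathrm{CPE}(\frac12,x)-\mathrm{CPE}(\frac12,n+1-x)$. Its vanishing at $x=3/2$ says that the first and last terms of the sequence in Theorem 1 are equal. Hence $F$ is symmetric about $q$. Symmetry gives $\mathrm{CPE}(\frac12,n+1-x)=-\mathrm{CPE}(\frac12,x)$, so all one-sided errors vanish and Theorem 2(i) applies.

For Corollary 2.2, Theorem 1 shows that $F_\beta$ has zero CPE at $k+\tau$ and $l+\tau$. So does $F$, and therefore $G=H$. Lemma 3 completes the proof, since translating $G$ rescales $Y-q$. $\square$

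### A.4 Proof of Proposition 1

*Proof.* For (i), let $E_j,E_j'$ be standard exponential and let $\Gamma,\Gamma'$ be $\mathrm{Gamma}(1/2,1)$, all independent. Define $G$ and $H$ by letting $G^k$ and $H^{n-k}$ be the CDFs of
$$\sum_{j=1}^k\frac{E_j}j-\frac\Gamma{n-k}\qquad\text{and}\qquad\sum_{j=1}^{n-k-1}\frac{E_j'}j+\frac{\Gamma'}{n-k}.$$
The maximum of $m$ standard exponentials has the law of $\sum_{j\le m}E_j/j$ (Rényi, 1953), and $\Gamma+\Gamma'$ is standard exponential. So $P_k$ is the same as for a uniform population.

With probability $\tau$, let $Y=-e^{-Z}/(1-\tau)$ with $Z\sim G$. Otherwise, let $Y=e^{-Z}/\tau$ with $Z\sim H$. This distribution is continuous and unbounded below. It has $Q(\tau)=0$ because $G<1$ everywhere. By (2), it is exact throughout gap $k$.

For (ii), write $Y_i=Q(U_i)$ and note that $Q(\tau)=\tau$. If $U_{n:k}>u_0$, then $Y_{n:k+\epsilon}=U_{n:k+\epsilon}$. Otherwise, both are at most $(1-\epsilon)u_0+\epsilon\le\tau$. The two coverage events therefore coincide almost surely. $\square$

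### A.5 Proof of Theorem 3

*Proof.* Write $x=k+\epsilon$ with $0<\epsilon<1$, and let $m(u,v)=(1-\epsilon)u+\epsilon v$. The pair $(U,V)=(U_{n:k},U_{n:k+1})$ has a positive density on $\{0<u<v<1\}$. We may take $Y_{n:x}=m(Q(U),Q(V))$, and $Q$ is strictly increasing by A1.

First, $Q$ is continuous. If $Q(\tau)<Q(\tau+)$, exactness at $\tau$ and at $\tau'\downarrow\tau$ gives $\mathrm P(Q(\tau)<Y_{n:x}<Q(\tau+))=0$. But this event occurs whenever $U$ is just below $\tau$ and $V$ is just above it, which has positive probability. Given continuity, the hypothesis also holds for $-Y$, with $n+1-x$ in place of $x$.

Next, there is no $\tau\in(0,1)$ and increasing affine function $L$ such that
$$Q(\tau)=L(\tau),\qquad Q<L\ \text{on }(0,\tau),\qquad Q\le L\ \text{on }(0,\min\{1,\tau/\epsilon\}). \tag{7}$$
Suppose there were. If $u<v$ and $m(u,v)\le\tau$, then $u<\tau$ and $v<\tau/\epsilon$, so
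$$m(Q(u),Q(v))<L(m(u,v))\le Q(\tau).$$
The open set $\{m(Q(u),Q(v))<Q(\tau)\}$ would then contain $\{m(u,v)\le\tau\}$, and hence also a nonempty open set on which $m(u,v)>\tau$. This gives $\mathrm{CPE}(\tau,x)>0$, a contradiction.

Suppose $Q(0+)=-\infty$. For large $c$, the leftmost maximizer $\tau$ of $Q(u)-cu$ on $(0,1/2]$ lies below $\epsilon/2$. Then $L(u)=Q(\tau)+c(u-\tau)$ satisfies (7). So $Q$ is bounded below, and by reflection it is bounded above.

Extend $Q$ continuously to $[0,1]$, and let $L_0$ be the chord joining its endpoints. If $c=\max(Q-L_0)>0$, then $L_0+c$ satisfies (7) at the leftmost maximizer. Hence $Q\le L_0$. Reflection gives $Q\ge L_0$, so $Q$ is affine. $\square$

### A.6 Proof of Theorem 4

*Proof.* Let $Q_*$ be the quantile function of $F_*$. It is continuously differentiable on $(0,1)$, with derivative bounded away from zero. By the Glivenko–Cantelli theorem, $\sup_x|\theta(x)-x/n|\to0$. Put $\tau_k=\theta(k)$. Choose integers $k_1<k_2$, with $k_1/n$ and $k_2/n$ converging in $(0,1)$, such that $\mathcal T\subset J=[\tau_{k_1},\tau_{k_2}]$ for large $n$.

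*A fixed-point problem.* Fix $0<\eta\le1/10$. Let $\mathcal K$ consist of the functions $S(u)=u+h(u)$ on $[0,1]$ such that

- $h$ is $\eta$-Lipschitz;
- $|h|\le\eta/(20n)$;
- $h$ vanishes outside $J$ and at every $\tau_k$.

This is a nonempty compact convex subset of $C[0,1]$.

For $S\in\mathcal K$, let $Q=Q_*\circ S$. For $x=k+\epsilon\in[k_1,k_2]$, let $z$ be the $(1-\alpha)$-quantile of $M(U_{n:k},U_{n:k+1})$, where
$$M(u,v)=(1-\epsilon)Q(u)+\epsilon Q(v).$$
This variable has a continuous CDF that is strictly increasing on the range of $Q$. Hence $z$ is continuous in $(S,x)$. Define
$$(TS)(\theta(x))=F_*(z),$$
and let $TS$ be the identity outside $J$. Then $T:\mathcal K\to C[0,1]$ is continuous, and $(TS)(\tau_k)=\tau_k$.

If $TS=S$, then $z=Q(\theta(x))$ for all $x\in[k_1,k_2]$. This says that the population $S^{-1}\circ F_*$ has coverage exactly $1-\alpha$ throughout $J$. By Schauder's fixed-point theorem, it suffices to show that $T\mathcal K\subset\mathcal K$ for large $n$.

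We need only treat continuously differentiable $S$, since these are dense in $\mathcal K$. To see this, replace $h$ by $\operatorname{sign}(h)(|h|-\delta)_+$ and then mollify. All $o(1)$ terms below are uniform in $S$ and $x$.

*Derivatives of $z$.* Let $0<\epsilon<1$. The density of $(U_{n:k},U_{n:k+1})$ is proportional to $p(u,v)=u^{k-1}(1-v)^{n-k-1}$. The level curve $M=z$ starts at $u=v=u_0=Q^{-1}(z)$. Here $u_0\in[\tau_k,\tau_{k+1}]$, because $Q(u)\le M\le Q(v)$. Along the curve, $u$ decreases and $v$ increases, so we can parametrize it by $\xi=n(v-u)$.

Condition on $\xi$ and implicitly differentiate $\mathrm P(M<z)=1-\alpha$ with respect to a parameter of $M$. This gives
$$\partial z=\frac{\int(\partial M)\,p\,D^{-1}\,d\xi}{\int p\,D^{-1}\,d\xi},\qquad D=(1-\epsilon)Q'(u)+\epsilon Q'(v). \tag{8}$$
Differentiation under the integral is justified by bounded integrands. Indeed, $D$ is bounded away from zero, and for $\partial_\epsilon M=Q(v)-Q(u)$ the finite mean gives
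$$[Q(v)-Q(u)]\,u(1-v)\le\int_0^1|Q|\le C. \tag{9}$$

Since $u_0=k/n+o(1)$, the ratio
$$\frac{p(u,v)}{p(u_0,u_0)}=\Big(\frac u{u_0}\Big)^{k-1}\Big(\frac{1-v}{1-u_0}\Big)^{n-k-1}$$
equals $e^{-\xi}(1+o(1))$ for bounded $\xi$. For large $n$, it is at most $e^{-\xi/2}$ on the whole curve, even if both exponents are reduced by one. For $\xi\le\sqrt n$, we have $n[Q(v)-Q(u)]\le C\xi$. For $\xi>\sqrt n$, (9) bounds $n[Q(v)-Q(u)]$ times the ratio by $Cne^{-\xi/2}$. Large $\xi$ is therefore uniformly negligible in (8), even after multiplying by $n$.

For bounded $\xi$, continuity of $Q_*'$ gives
$$D=Q_*'(u_0)[a(\xi)+o(1)],\qquad n[Q(v)-Q(u)]=Q_*'(u_0)\,[\xi+nh(v)-nh(u)+o(1)],$$
where $a(\xi)=(1-\epsilon)S'(u)+\epsilon S'(v)\in[1-\eta,1+\eta]$. Beyond the end of the curve, set $a=1$ and $h(u)=h(v)=0$. Let $\nu$ be the probability measure on $(0,\infty)$ with density proportional to $e^{-\xi}/a(\xi)$. Since $f_*(z)Q_*'(u_0)=1+o(1)$, equation (8) becomes
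$$n\,\partial_xF_*(z)=\int[\xi+nh(v)-nh(u)]\,d\nu+o(1). \tag{10}$$

Applying (10) to the uniform distribution with $h=0$ gives $n\theta'(x)=1+o(1)$. Applying it to $F_*$ with $h=0$ then shows that $T(\mathrm{id})$ has derivative $1+o(1)$ between the $\tau_k$. Since $T(\mathrm{id})$ fixes each $\tau_k$,
$$\sup|T(\mathrm{id})-\mathrm{id}|=o(1/n). \tag{11}$$

*The Lipschitz bound.* Both $(\xi-1)_+$ and $(1-\xi)_+$ have integral $1/e$ against $e^{-\xi}d\xi$. Therefore
$$\left|\int(\xi-1)\,d\nu\right|\le\frac{1+\eta}e\Big(\frac1{1-\eta}-\frac1{1+\eta}\Big)=\frac{2\eta}{e(1-\eta)}\le0.82\,\eta .$$
Also $n|h(v)-h(u)|\le\eta/10$. By (10), between the $\tau_k$ and for large $n$,
$$|(TS)'-1|\le0.92\,\eta+o(1)\le\eta.$$

*The uniform bound.* Apply the preceding construction to $S_\lambda=\mathrm{id}+\lambda h\in\mathcal K$, for $0\le\lambda\le1$. Here $|\partial_\lambda M|\le C/n$, and (8) gives
$$n\,\partial_\lambda(TS_\lambda)(\theta(x))=\int n\,[(1-\epsilon)h(u)+\epsilon h(v)]\,d\nu+o(1). \tag{12}$$
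The integrand is at most $\eta/20$ in absolute value. With (11), this yields $n|TS_\lambda-\mathrm{id}|\le\eta/20+o(1)$. We need to improve this bound slightly.

For bounded $\xi$, the equation of the level curve gives
$$(1-\epsilon)S_\lambda(u)+\epsilon S_\lambda(v)=(TS_\lambda)(\theta(x))+o(1/n).$$
Hence $n|(1-\epsilon)u+\epsilon v-\theta(x)|\le\eta/10+o(1)$. Using $n\theta'=1+o(1)$ and $v=u+\xi/n$, we obtain
$$n\max\{|u-\tau_k|,\,|v-\tau_{k+1}|\}\le|\xi-1|+\eta/10+o(1).$$

When $|\xi-1|\le1/100$ and $n$ is large, the right side is at most $1/40$. Since $h$ is $\eta$-Lipschitz and vanishes at $\tau_k$ and $\tau_{k+1}$, the integrand in (12) is then at most $\eta/40$ in absolute value. This range of $\xi$ has $\nu$-probability at least $0.02\,e^{-1.01}(0.9/1.1)>1/200$. Integrating (12) over $\lambda$ and using (11), we get, for large $n$,
$$n|TS-\mathrm{id}|\le\frac\eta{20}\Big(1-\frac1{400}\Big)+o(1)\le\frac\eta{20}.$$

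Thus $T\mathcal K\subset\mathcal K$ for all $n\ge n_0(\eta)$, and $T$ has a fixed point $S$. The distribution $F^{(n)}=S^{-1}\circ F_*$ has the same support as $F_*$ and satisfies $|F^{(n)}-F_*|\le\eta/(20n)$. It has a density between $f_*/(1+\eta)$ and $f_*/(1-\eta)$. Letting $\eta=\eta_n\to0$ sufficiently slowly completes the proof. $\square$
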